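\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\def\P{{\sf P}}
\def\E{{\sf E}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Op}{O_\prec}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}

\begin{document}

\title{\bf Second-order accuracy of the unsmoothed double bootstrap for the median absolute deviation and the\\ projection depth weighted mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many robust estimators are built from the median, the median absolute deviation (MAD) or other sample quantiles, and the usual Edgeworth theory of the bootstrap does not apply to them. We treat a class that contains the MAD, the interquartile range and the projection depth weighted and trimmed means. The two-sided percentile interval is shown to have an explicit, nonnegative coverage error of order $n^{-1/2}$. Our main result is that the ordinary double bootstrap, with no smoothing, studentization or tuning parameter, reduces this error to $O(n^{-5/8+\delta})$ for every $\delta>0$. No such improvement is possible for a single quantile. It occurs here although the double bootstrap estimates the error term inconsistently. As an application, we compare the bootstrap interval based on the projection depth weighted mean with the $t$ interval.
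\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent copies of $X\sim F$. Write $v$ for the median of $X$ and $\xi$ for its MAD, the median of $|X-v|$. We estimate $v$ by an order statistic $\hat v$ of rank $n/2+O(1)$, and $\xi$ by an order statistic $\hat\xi$ of rank $n/2+O(1)$ of the values $|X_l-\hat v|$. For odd $n$ this includes the usual sample median and MAD. An important estimator built on this pair is the projection depth weighted mean
\begin{equation}\label{pwm}
T_n=\frac{\sum_l w_lX_l}{\sum_l w_l},\qquad w_l=w\Big(\frac{\hat\xi}{\hat\xi+|X_l-\hat v|}\Big);
\end{equation}
see Zuo, Cui and He (2004). Zuo (2009, 2010) reported that bootstrap intervals based on depth trimming and depth weighting can outperform the $t$ interval. Looking for a theoretical basis, Liu, Liu and Hu (2018) derived Bahadur representations for the bootstrap MAD and for the bootstrap version of \eqref{pwm}. These give the limit distributions. They cannot distinguish between intervals whose coverage probabilities have the same limit.

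To describe the intervals, let $T_n$ estimate $\theta$. Let $T_n^*$ be computed from a resample and $T_n^{**}$ from a resample of the resample, and let $\P^*$ and $\P^{**}$ be the corresponding conditional probabilities. The percentile interval of nominal level $2\Phi(c)-1$ is
\[
\cI(c)=\{t:\ \Phi(-c)\le \P^*(T_n^*\le t)\le\Phi(c)\}.
\]
The usual choice of $c$ is $z=\Phi^{-1}(1-\alpha/2)$. The double bootstrap (Hall, 1986; Beran, 1987; Loh, 1987) uses instead
\[
\hat c=\inf\big\{c:\ \P^*\{T_n\in\cI^*(c)\}\ge1-\alpha\big\},
\]
where $\cI^*(c)$ is the percentile interval computed from the resample.

For smooth functions of means, the double bootstrap improves coverage because it estimates the leading error term consistently (Hall, 1992). The known results for a sample quantile are negative. Its bootstrap distribution has an error of order $n^{-1/4}$ (Singh, 1981), the coverage error is of order $n^{-1/2}$ (Falk and Kaufmann, 1991), and iterating the bootstrap does not reduce that order (Hall and Martin, 1989). Refinements for nonsmooth statistics have therefore relied on smoothing; see Horowitz (1998), Ho and Lee (2005) and the review in Goldman and Kaplan (2017). For linear combinations of quantiles, Goldman and Kaplan (2018) reach an error of about $n^{-2/3}$ by using fractional order statistics and density estimates. We know of no coverage expansion for the MAD or for \eqref{pwm}.

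We show that the single quantile is exceptional. For the class of statistics defined in Section~\ref{s2} and every $\delta>0$,
\begin{align}
\P\{\theta\in\cI(z)\}&=1-\alpha+2z\phi(z)\,\kappa\,n^{-1/2}+O(n^{-5/8+\delta}),\label{main1}\\
\P\{\theta\in\cI(\hat c)\}&=1-\alpha+O(n^{-5/8+\delta}).\label{main2}
\end{align}
The constant $\kappa\ge0$ is given in \eqref{kappa} in terms of the jumps of the influence function. The classical explanation does not apply to \eqref{main2}. The empirical distribution is rough on the scale $n^{-1/2}$, and as a result the bootstrap estimate of $\kappa$ has a nondegenerate limit law whenever $\kappa>0$. However, this law has mean exactly $\kappa$, and the estimate is asymptotically independent of $T_n$.

Several ideas in the proofs come from earlier work. Efron and Tibshirani (1998) and Shimodaira (2008) study a bootstrap probability as the Gaussian measure of a region with a nearly flat boundary. Portnoy (2012) combines an exact density formula with a local expansion for regression quantiles. Bounding a characteristic function by means of a few free observations is a standard device for $U$-statistics (Bickel, G\"otze and van Zwet, 1986).

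Throughout, $\e=n^{-1/4}$, $L=\log n$ and $Gg=\int g\,dG$. An event holds with overwhelming probability (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. We write $A_n\prec a_n$, or $A_n=\Op(a_n)$, if $|A_n|\le n^\delta a_n$ w.o.p.\ for every $\delta>0$. A quantity is \emph{negligible} if it is $\prec n^{-p}$ for every $p$. By Markov's inequality, such bounds pass to conditional expectations of polynomially bounded variables. We use Esseen's inequality in the following form. Let $F_1$ be bounded and nondecreasing, and let $F_2$ be differentiable, of bounded variation and equal to $F_1$ at $\pm\infty$. If $\hat F_1,\hat F_2$ are their Fourier--Stieltjes transforms, then for $T>0$
\begin{equation}\label{esseen}
\sup|F_1-F_2|\le C\int_{-T}^T\frac{|\hat F_1(t)-\hat F_2(t)|}{|t|}\,dt+\frac CT\sup|F_2'|.
\end{equation}

Section~\ref{s2} gives a second-order representation of the bootstrap probability at both levels of resampling. Section~\ref{s3} proves \eqref{main1} and its bootstrap counterpart, and Section~\ref{s4} proves \eqref{main2}. Section~\ref{s5} treats the MAD and the projection depth weighted mean, and Section~\ref{s6} discusses the scope of the results.

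\section{Second-order representation for the bootstrap probability}\label{s2}

We first describe the class of statistics. Let $\nu\in\mathbb R^k$ be a list of quantiles $\nu^{(r)}$ of levels $p_r\in(0,1)$, possibly followed by the MAD, in which case the median must be on the list. Its true value is $\nu_0$. Its estimate $\hat\nu$ consists of order statistics of nonrandom ranks $np_r+O(1)$ and, if the MAD is present, of $\hat\xi$. Let $Y(x;\nu)$ be the vector with coordinates $\ind(x\le\nu^{(r)})-p_r$ and, for the MAD, $\ind(v-\xi<x\le v+\xi)-1/2$.

Put $\eta=(t,\nu)$ and $\eta_0=(\theta,\nu_0)$. Fix finitely many affine functions $q_j(\eta)$, the \emph{breakpoints}, with distinct values at $\eta_0$. They include the points at which $Y$ jumps. We call those breakpoints \emph{primary}; they cut the line into \emph{cells}. Let $\ell_j=\partial_\nu q_j$. A function $g$ is \emph{admissible} if, for $\eta$ near $\eta_0$ and $x$ off the breakpoints,
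\[
g(x;\eta)=d_0(x;\eta)+\sum_j d_j(x;\eta)\ind\{x>q_j(\eta)\},
\]
where $g$, the $d_j$ and the derivatives of the $d_j$ up to order three are bounded. Products of admissible functions are admissible. The following conditions are assumed in Sections~\ref{s2}--\ref{s4}.

\begin{itemize}
\item[(A1)] Near each $q_j(\eta_0)$, $F$ has a positive Lipschitz density $f$. We put $f_j=f(q_j(\eta_0))$.
\item[(A2)] There is an admissible $\psi$ with $\E\psi(X;\eta_0)=0$ and $\partial_t\E\psi(X;\eta_0)<0$ such that, for any data and any $t$ with $(t,\hat\nu)$ near $\eta_0$,
\[
T_n\le t\iff\textstyle\sum_l\psi(X_l;t,\hat\nu)\le0 .
\]
The function $\psi$ is continuous across the primary breakpoints and across those that depend on $t$.
\item[(A3)] Either (a) the law of $\psi(X;\eta_0)$ has an absolutely continuous component, or (b) $\psi=\lambda^\top\nu-t$, all breakpoints are primary, and $\lambda$ is not a multiple of any $\ell_j$.
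\end{itemize}

Case (a) covers \eqref{pwm}, Winsorized means and Huber's estimator with MAD scale. Case (b) covers the MAD, the interquartile range and the trimean. It excludes a single quantile.

Let $M=\partial_\nu\E Y(X;\nu_0)$, a triangular matrix with positive diagonal, and let $\lambda=\partial_\nu\E\psi(X;\eta_0)$. The influence function of $\hat\nu$ is $I=-M^{-1}Y(\cdot;\nu_0)$. That of $T_n$ is $\sigma K$, where $\sigma>0$ and $K$ is $\psi(\cdot;\eta_0)+\lambda^\top I$ divided by its standard deviation. Let $\beta_j$ and $J_j$ be the jumps (right limit minus left limit) of $I$ and $K$ at $q_j(\eta_0)$. Put
\begin{equation}\label{kappa}
b=\operatorname{cov}(I,K),\qquad \tau_j^2=\operatorname{var}\{\ell_j^\top(I-bK)\},\qquad
\kappa=\frac1{\sqrt\pi}\sum_jf_jJ_j^2\tau_j .
\end{equation}

We treat two levels $i=0,1$ at once, and break ties by an exponentially small jitter that appears only in the proofs. Let $G_0=F$. The \emph{level-$i$ sample} consists of $n$ independent draws from $G_i$, and $G_{i+1}$ is its empirical law convolved with the uniform law on $[-e^{-(i+1)n},e^{-(i+1)n}]$. Thus the level-0 sample is the data, and the level-1 sample is the resample plus jitter. Put $\theta_0=\theta$ and $\eta_1=(\theta_1,\nu_1)=(T_n,\hat\nu)$. Let $\P_0=\P$ and $\P_1=\P^*$, with expectations $\E_i$. The objects of interest, defined without jitter, are
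\[
U_0=\P^*(T_n^*\le\theta),\qquad U_1=\P^{**}(T_n^{**}\le T_n),\qquad Z_i=-\Phi^{-1}(U_i).
\]
Indeed $\theta\in\cI(c)$ means $|Z_0|\le c$, and $T_n\in\cI^*(c)$ means $|Z_1|\le c$.

Fix $i$, write $G=G_{i+1}$, and define the local processes $W_j$ by
\[
\sqrt n\,\{G(q_j(\eta_i)+\e^2u)-G(q_j(\eta_i))\}=f_ju+\e W_j(u),\qquad |u|\le L^3 .
\]
They are extended continuously as constants for $u>L^3$ and for $u<-L^3$. For admissible $g$, let $[g]_j$ be the jump of $g(\cdot;\eta_i)$ at $q_j(\eta_i)$, and put
\[
\lambda_g=G_i\,\partial_\eta g(\cdot;\eta_i)-\sum_jf_j[g]_j\nabla q_j .
\]
At level 0 this equals $\partial_\eta\E g(X;\eta_0)$. At level 1 we redefine $I,K,b,\beta_j,J_j,\tau_j$ by using $G_1$, $\eta_1$ and the $\nu$-part of $\lambda_\psi$ in place of $F$, $\eta_0$ and $\lambda$. The quantities $M$, $f_j$ and $\kappa$ are not changed.

Let $\Psi=(Y,\psi)$. Let $\mathbf g$ list the coordinates of $\Psi$, their pairwise products and the $\eta$-derivatives of all these, evaluated at $\eta_i$. Let $\Gamma$ be $n^{-1/2}$ times the sum of $\mathbf g-G_i\mathbf g$ over the level-$i$ sample. Let $(H,S)$ be the same sum for $(I,K)$, which is a linear function of $\Gamma$, and put $N=H-bS$. Under $\P_i$, the variable $S$ has variance one and is uncorrelated with $N$.

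\begin{lemma}\label{l1}
The following statements hold for $i=0,1$.
\begin{itemize}
\item[(i)] $|\Gamma|\le L$ w.o.p., and $|W_j(u)-W_j(u')|\prec|u-u'|^{1/2}+\e$ uniformly in $u,u'$.
\item[(ii)] Let $g$ be a coordinate of $\Psi$ or a product of two coordinates. Uniformly in $|y|\le L^2$,
\begin{multline*}
\sqrt n\{Gg(\cdot;\eta_i+\e^2y)-G_ig(\cdot;\eta_i)\}\\
=\Gamma_g+\lambda_g^\top y-\e\sum_j[g]_jW_j(\nabla q_j^\top y)+\e^2Q_g(y,\Gamma)+\Op(\e^3),
\end{multline*}
where $Q_g$ is a quadratic form whose coefficients are bounded and nonrandom under $\P_i$. For the coordinates of $Y$, the last two terms vanish w.o.p.
\item[(iii)] The estimates computed from the data ($i=0$) or the resample ($i=1$) equal $\nu_i+\e^2H+\Op(\e^3)$ and $\theta_i+\e^2\sigma S+\Op(\e^3)$. Also $G_i\Psi(\cdot;\eta_i)\prec1/n$. The moments of $\Psi(\cdot;\eta_i)$ under $G_i$, and the constants $\lambda_g,b,J_j$, differ by $\Op(\e^2)$ between the two levels.
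\item[(iv)] For every $c_0>0$ there is $c>0$ such that w.o.p.\ the characteristic function of $\Psi(\cdot;\eta)$, under $G_i$ and under $G$, has modulus at most $1-c$ for all $|\eta-\eta_i|\le\e^2L^2$ and all $t\in[-\pi,\pi]^k\times[-n^{1/4},n^{1/4}]$ with $|t|\ge c_0$. In case (b) the last coordinate is omitted.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
We argue first at level 0. This gives $\eta_1-\eta_0\prec\e^2$, after which the same argument applies at level 1.

(i) Hoeffding's inequality bounds $\Gamma$. Bernstein's inequality, applied on a grid of quantiles of $G_i$, gives $\sqrt n|G(\Delta)-G_i(\Delta)|\prec G_i(\Delta)^{1/2}+\e^2$ uniformly over intervals $\Delta$ near the breakpoints. If $\Delta$ lies within $\Op(\e^2)$ of $q_j(\eta_0)$, then $F(\Delta)=f_j|\Delta|\{1+\Op(\e^2)\}$. The bound on $W_j$ follows. In particular, such intervals have mass $\prec1/n$ when $|\Delta|\le1/n$.

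(ii) First keep the breakpoints fixed and expand the $d_j$ to second order in $\eta$. Since w.o.p.\ the jitter moves no observation across $q_j(\eta_i)$, this gives $\Gamma_g+y^\top G_i\partial_\eta g$, a quadratic form times $\e^2$, and a remainder $\Op(\e^4)$. Moving the $j$th breakpoint then adds
\[
-\int_0^{\nabla q_j^\top y}d_j\big(q_j(\eta_i)+\e^2u;\ \eta_i+\e^2y\big)\,\{f_j\,du+\e\,dW_j(u)\}.
\]
Expand $d_j$ to first order and use $\int u\,dW_j\prec1$. For $Y$ the $d_j$ are constants.

(iii) The Dvoretzky--Kiefer--Wolfowitz inequality and (i) place the estimate of $\nu$ within $O(\e^2L)$ of $\nu_i$ w.o.p. At this estimate the sample mean of $Y$ is $\prec1/n$, and sample means of $\Psi$ differ from $G$-means by $\Op(1/n)$. Applying (ii) to $Y$, and then to $\psi$ together with (A2), gives the two representations. By continuity in $t$, the data mean of $\psi(\cdot;\eta_1)$ is zero, so $G_1\Psi(\cdot;\eta_1)\prec1/n$. The last assertion follows from Hoeffding's inequality and (i).

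(iv) Consider first $F$ and $\eta_0$. Crossing a primary breakpoint changes one coordinate of $Y$ by $\pm1$, so the differences of the values of $Y$ generate $\mathbb Z^k$. This gives the bound when $|t_{k+1}|$ is small. In case (a), $Y$ is constant on each cell, and on some cell the law of $\psi$ has an absolutely continuous component. The Riemann--Lebesgue lemma then gives the bound for the other values of $t_{k+1}$. Passing to an empirical law changes the characteristic function by $o(1)$ uniformly, by Hoeffding's inequality on a grid. Changing $\eta$ or adding jitter changes the phase by $\Op(\e)$ outside a set of mass $\Op(\e^2)$.
\end{proof}

\begin{lemma}\label{l2}
Consider $m=n-k$ independent, identically distributed, bounded vectors in $\mathbb R^{k+1}$ whose first $k$ coordinates lie in a translate of $\mathbb Z^k$. Suppose that their covariance has eigenvalues bounded away from zero and that their characteristic function obeys the bound in Lemma~\ref{l1}(iv). Let $(\Sigma_1,\Sigma_2)\in\mathbb R^k\times\mathbb R$ be their centered sum divided by $\sqrt m$, and let $\gamma$ be the centered normal density with the same covariance. Uniformly in $w$ and in the points $a$ of the lattice carrying $\Sigma_1$,
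\[
m^{k/2}\P(\Sigma_1=a,\ \Sigma_2\le w)=\int_{-\infty}^w\gamma(a,x)\{1+m^{-1/2}\pi(a,x)\}\,dx+O(\e^3).
\]
Here $\pi$ is the first Edgeworth polynomial, which is odd. The same holds with the last coordinate omitted.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
As a function of $w$, the left side has Fourier--Stieltjes transform
\[
(2\pi)^{-k}\int_{[-\pi\sqrt m,\pi\sqrt m]^k}e^{-\ii t^\top a}\,\E e^{\ii(t^\top\Sigma_1+s\Sigma_2)}\,dt .
\]
For $|(t,s)|\le c_0\sqrt m$ with $c_0$ small, Taylor's formula shows that the characteristic function differs from its one-term Edgeworth approximation by at most $Cm^{-1}e^{-c|(t,s)|^2}$. Elsewhere it is exponentially small, as long as $|s|\le m^{3/4}$. So the transforms of the two sides differ by $O(1/m)$ for $|s|\le m^{3/4}$. The same computation without $s$ gives the last assertion. Now equalize the total masses by adding an $O(1/m)$ multiple of $\Phi(w)$, and apply \eqref{esseen} with $T=m^{3/4}$. Both transforms have polynomially bounded derivatives, so the integral in \eqref{esseen} is $O(L/m)$.
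\end{proof}

For $h\in\mathbb R^k$ put
\[
A(h)=\sum_jJ_jW_j(\ell_j^\top h),\qquad D(h)=\sum_j\beta_jW_j(\ell_j^\top h),\qquad B=D-bA .
\]
Let $\cH=\mathbb R^k$ in case (a) and $\cH=\lambda^\perp$ in case (b). Then $N$ and $B$ take values in $\cH$, and the covariance of $N$ is nonsingular on $\cH$. Let $\phi_N$ be the centered normal density on $\cH$ with this covariance. Define a probability measure and a signed measure on $\cH$ by
\[
\mu_0(dh)=\phi_N(h-N)\,dh,\qquad
\mu(dh)=\phi_N(h+\e B(h)-N)\det\{\mathrm{Id}+\e\nabla B(h)\}\,dh,
\]
where the derivative is taken along $\cH$.

\begin{lemma}\label{l3}
We have $|\mu|(\cH)\prec1$. In case (b), every slab $\{|\ell_j^\top h-u|\le w\}$ with $w\ge\e^2$ has $|\mu|$-mass $\prec w$. For bounded measurable $\Xi$,
\begin{equation}\label{degree}
\int\Xi(h+\e B(h))\,\mu(dh)=\int\Xi\,d\mu_0 .
\end{equation}
For $p=1,2$, the quantity $\int A^p\,d(\mu-\mu_0)$ and each of its derivatives in $N$ are $\prec\e^{1/2}$, uniformly in $N$.
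\end{lemma}

\begin{proof}[Proof of Lemma \ref{l3}]
The matrix $\nabla B$ is a sum of matrices of rank at most one. Hence the determinant is a bounded linear combination of products $\prod_j\e W_j'(\ell_j^\top h)$, over sets of indices for which the forms $\ell_j^\top h$ are linearly independent on $\cH$. Complete these forms to a coordinate system. For $|u|\le L^3$ we have $|\e W_j'(u)|\le G'(q_j(\eta_i)+\e^2u)+f_j$, and by Lemma~\ref{l1}(i) this has integral $\prec w$ over any interval of length $w\ge\e^2$. Fubini's theorem, applied on unit cubes, gives the two mass bounds.

The map $h\mapsto h+\e B(h)$ is a bounded Lipschitz perturbation of the identity and so has degree one. The change of variables formula gives \eqref{degree}, and also its analogue with a derivative of $\phi_N$ in place of $\phi_N$. The last assertion follows because $A^p(h+\e B(h))-A^p(h)\prec\e^{1/2}$ uniformly in $h$.
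\end{proof}

These lemmas give the representation on which the rest of the paper is based.

\begin{theorem}\label{t1}
For $i=0,1$ there is an even polynomial $P$ of bounded degree, with coefficients that are $\prec1$ and nonrandom under $\P_i$, such that
\[
U_i=\int_\cH\Phi(-S+\e A(h))\,\mu(dh)+\e^2\phi(S)P(\Gamma)+\Op(\e^3).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t1}]
\emph{Step 1: an exact formula.} Draw $n$ observations from $G$, write their estimate of $\nu$ as $\nu=\nu_i+\e^2h$, and put $\eta=(\theta_i,\nu)$. As in Lemma~\ref{l1}(iii), $|h|\le L^2$ except with negligible probability. The estimate is determined by $k$ \emph{special} observations $x_1,\dots,x_k$. There is one at each quantile and, if the MAD is present, one at $v+s\xi$ with $s=\pm1$. Given observations at these positions are special exactly when the sum of $Y(\cdot;\nu)$ over the other $n-k$ observations equals a bounded vector $c_s$, which depends only on $s$ and $n$. Therefore the probability that $\sum\psi(\cdot;\eta)\le0$ is, up to a negligible term,
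\begin{equation}\label{exact}
\sum_s\int_{|h|\le L^2}\frac{n!\,n^{-k/2}}{(n-k)!}\,
\P_G\Big\{\sum Y=c_s,\ \sum\psi\le-\sum_r\psi(x_r;\eta)\Big\}\prod_rG'(x_r)\,dh .
\end{equation}
The unindexed sums run over $n-k$ independent draws from $G$. Without the MAD there is a single term $s$. The measure $\prod_rG'(x_r)\,dh$ is a product measure in the positions of the special observations, and its mass on $|h|\le L^2$ is $\prec1$.

\emph{Step 2: removing the jitter.} A sample from $G$ is a genuine resample (of the data if $i=0$, of the resample if $i=1$) in which each point has been moved by at most $2e^{-n}$. This moves the estimate of $\nu$ by $O(e^{-n})$. For a genuine resample, that estimate is a linear function of $k$ data points near the primary breakpoints. Consider nonconstant affine forms, with coefficients in a fixed finite set, in boundedly many data points near the breakpoints. By (A1) and a union bound, w.o.p.\ none has modulus below $e^{-n/2}$.

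In case (a) it follows that the jitter moves no observation across a jump of $\psi$. So $\sum\psi$ changes by $O(ne^{-n})$, and by Lemma~\ref{l2} such a shift changes \eqref{exact} by $\Op(\e^3)$. In case (b) the two events can differ only if $\lambda^\top\nu-\theta_i=O(e^{-n})$. For $i=0$ this has just been excluded. For $i=1$ it forces $T_n^{**}$ and $T_n$ to be the same linear form in the data. That form involves at least two data points, because $\lambda$ is not a multiple of any $\ell_j$. Two special observations are thus confined to sets of $G$-mass $\prec1/n$, an event of probability $\prec\e^4$ by Step 1 and Lemma~\ref{l2}. In both cases $U_i$ equals \eqref{exact} up to $\Op(\e^3)$.

\emph{Step 3: expansion.} Consider case (a). Apply to the standardized sums in \eqref{exact} the linear map that takes $\Psi$ to $(I,K)$, and call the result $(H',S')$. Put $a(h)=h-H+\e D(h)$. By Lemma~\ref{l1}(ii) and (iii), the event in \eqref{exact} becomes
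\[
H'=a(h)+\e^2c_s'+\Op(\e^3),\qquad S'\le-S+\e A(h)+\e^2\{c_s''+Q(h,\Gamma)\}+\Op(\e^3),
\]
with constants $c_s',c_s''\prec1$ and a quadratic form $Q$. The covariance of $(H',S')$ is that of $(H,S)$, plus $\e^2$ times a linear function of $(h,\Gamma)$, plus $\Op(\e^3)$. The third moments of the summands are within $\Op(\e^2)$ of those of $(I,K)$ under $G_i$.

Let $\gamma$ now be the centered normal density with the covariance of $(H,S)$, and let $\Pi(a,w)=\int_{-\infty}^w\gamma(a,x)\,dx$. Put $m_s(dh)=\prod_rG'(x_r)\,dh/\det M$. Lemma~\ref{l2} and Taylor's formula give
\[
U_i=\sum_s\int_{|h|\le L^2}\big\{\Pi(a(h),-S+\e A(h))+\e^2r_s(h)\big\}\,m_s(dh)+\Op(\e^3),
\]
where
\[
r_s(h)=\int_{-\infty}^{-S}\pi_1(h-H,x,\Gamma)\gamma(h-H,x)\,dx+\pi_2(h-H,\Gamma)\gamma(h-H,-S).
\]
The polynomial $\pi_2$ comes from $c_s''+Q$ and is even. The polynomial $\pi_1$ comes from the Edgeworth term, the shift $c_s'$ and the change of covariance, and is odd. It has $\gamma$-mean zero for each fixed $\Gamma$: the part free of $\Gamma$ is odd, and the rest is a combination of scores for the covariance. Gaussian integration therefore shows that $\int r_s(h)\,dh$ is $\phi(S)$ times an even polynomial in $\Gamma$.

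Each factor of $m_s$ has the form $f_j+\e W_j'$, and $r_s$ has variation $\prec1$ along each coordinate. Integrating by parts, we may replace these factors one at a time by $f_j$ in $\int r_s\,dm_s$, at a cost $\Op(\e)$. Extending the integrals to $\mathbb R^k$ has a negligible effect. This produces the term $\e^2\phi(S)P(\Gamma)$.

The matrix $\partial_\nu GY$ is triangular, so $\sum_sm_s(dh)=\det\nabla a(h)\,dh$. Up to a negligible error, the remaining term is
\begin{equation}\label{lead}
\int_{\mathbb R^k}\Pi(a(h),-S+\e A(h))\det\nabla a(h)\,dh .
\end{equation}
In case (b) the inequality in \eqref{exact} is just $\lambda^\top h\le0$. The same argument applies with $\gamma$ the normal density for $H$ alone and $\pi_2=0$. It gives $\int_{\lambda^\top h\le0}\gamma(a(h))\det\nabla a(h)\,dh$ in place of \eqref{lead}.

\emph{Step 4: change of coordinates.} Put $N'=H'-bS'$. With the appropriate orientation, the differential of the form $\omega=\Phi(S')\phi_N(N')\,dN'$ is the Gaussian volume form. Consider the Lipschitz surface $(H',S')=(a(h),-S+\e A(h))$, $h\in\cH$. On it $N'=h+\e B(h)-N$, so the integral of $\omega$ over it is $\int\Phi(-S+\e A)\,d\mu$. In case (b), Stokes' theorem on the half-space $\lambda^\top h\le0$ finishes the proof.

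In case (a), \eqref{lead} is the integral of $\omega'=\Pi(H',S')\,dH'$ over the same surface, and $d\omega'=d\omega$. Both forms have integral $\Phi(-S)$ over the plane $S'=-S$. Stokes' theorem, applied to the linear homotopy from the plane to the surface, shows that their integrals over the surface also agree. In both cases the boundary terms at infinity vanish by Gaussian decay.
\end{proof}

Put $V=\int A\,d\mu_0$, $\tilde V=\int A\,d\mu$, $V_2=\int A^2d\mu_0-V^2$, and
\[
\hat Z=S-\e\tilde V-\tfrac12\e^2SV_2-\e^2P(\Gamma).
\]
Fix $c_1>0$. Since $\mu(\cH)=1$ by \eqref{degree}, Theorem~\ref{t1}, Lemma~\ref{l3} and Taylor's formula give
\begin{equation}\label{zhat}
(Z_i-\hat Z)\,\ind(|S|\le c_1+1)\prec\e^{5/2}.
\end{equation}
When $|S|>c_1+1$, w.o.p.\ both $|Z_i|$ and $|\hat Z|$ exceed $c_1+1/2$.

\section{Coverage of the percentile interval and its bootstrap estimate}\label{s3}

Let $\zeta_0$ be standard normal and let $\zeta_1,\zeta_2,\zeta_3$ have density $\phi_N$, all independent. For $x\in\mathbb R^k$ define
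\[
\cQ_x(A)=\tfrac12\E_\zeta\Big[\{A(x+\zeta_1+\zeta_2)-A(x+\zeta_1+\zeta_3)\}^2-\{A(x+\zeta_1+\zeta_2)-A(x)\}^2\Big],
\]
where the expectation is over the $\zeta$'s only. Write $A=A^\circ+A^\bullet$ with $A^\circ=\E_iA$, and put
\[
\kappa_i=\kappa+\cQ_0(A^\circ).
\]
At level 0, (A1) gives $A^\circ\prec\e$, so $\kappa_0=\kappa+\Op(\e^2)$. At level 1, $A^\circ$ records the roughness of the empirical distribution and is in general of order one.

Let $\cN$ be the $\sigma$-field generated by the indices and values of the level-$i$ observations within $2L^3\e^2$ of some $q_j(\eta_i)$, together with the data if $i=1$. The processes $W_j$ are $\cN$-measurable. Given $\cN$, the other observations, which we call \emph{far}, are independent and identically distributed. Their number is $n-\Op(\e^{-2})$.

\begin{lemma}\label{l4}
(i) Uniformly in $|x|\le L^2$, $\E_i\cQ_x(A^\bullet)\prec\e$.

(ii) On an enlarged probability space, $(H,S)=(\tilde H,\tilde S)+e_n+\Op(\e^2)$, where $e_n\prec\e$ is $\cN$-measurable. Under $\P_i$, the vector $(\tilde H,\tilde S)$ is independent of $\cN$ and is centered normal with the covariance of $(H,S)$.
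\end{lemma}

\begin{proof}[Proof of Lemma \ref{l4}]
(i) Let $\vartheta_{j,u}$ be the signed indicator of the interval from $q_j(\eta_i)$ to $q_j(\eta_i)+\e^2u$, averaged over the jitter. Then
\begin{equation}\label{fresh}
W_j(u)-\E_iW_j(u)=\e\sum(\vartheta_{j,u}-G_i\vartheta_{j,u}),
\end{equation}
where the sum is over the level-$i$ sample. Computing the variance gives, for $|h|,|h'|\le2L^2$,
\[
\E_i\{A^\bullet(h)-A^\bullet(h')\}^2=\sum_jf_jJ_j^2|\ell_j^\top(h-h')|+\Op(\e).
\]
The assertion follows because $\zeta_2-\zeta_3$ and $\zeta_1+\zeta_2$ have the same law.

(ii) Let $e_n=\E_i\{(H,S)\mid\cN\}$. This is a normalized sum of bounded, centered, independent terms with variance $\prec\e^2$, so $e_n\prec\e$. The conditional covariance differs from the unconditional one by $\Op(\e^2)$. We use the theorem of Zaitsev (1987), in the coupling form given by Strassen's theorem. For each $w>0$, a sum of independent centered vectors in $\mathbb R^d$, each bounded by $\tau$, can be coupled with a centered normal vector of the same covariance so that their distance exceeds $w$ with probability at most $C_d\exp\{-w/(C_d\tau)\}$. Apply this given $\cN$, with $\tau=O(\e^2)$ and $w=\e^2L^2$, to $(H,S)$ in case (a) and to $H$ in case (b). The covariance is nonsingular, so it can be corrected by a linear map $\mathrm{Id}+\Op(\e^2)$.
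\end{proof}

\begin{lemma}\label{l5}
Let $\chi$ be even and smooth, and let $\|\chi\|=\max_{p\le6}\sup|\chi^{(p)}|$. Uniformly in $\chi$,
\[
\E_i\chi(\hat Z)=\E\chi(\zeta_0)-\e^2\kappa_i\,\E\chi''(\zeta_0)+\Op(\e^{5/2})\|\chi\| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l5}]
Let $\|\chi\|=1$, and split $V=V^\circ+V^\bullet$ according to $A=A^\circ+A^\bullet$. Up to $\Op(\e^{5/2})$, $\chi(\hat Z)$ equals
\[
\chi(S)-\e\chi'(S)\{V^\circ+V^\bullet+(\tilde V-V)\}-\e^2\chi'(S)P(\Gamma)+\tfrac12\e^2\{\chi''(S)V^2-S\chi'(S)V_2\}.
\]
By Lindeberg's replacement method, replacing $\Gamma$ by a normal vector changes the mean of a smooth function of polynomial growth by $O(\e^2)$. After this replacement $S$ and $N$ are independent. Since $\chi'$ is odd, $P$ is even and $V^\circ$ is a smooth function of $N$, we obtain $\E_i\{\chi'(S)V^\circ\}\prec\e^2$ and $\E_i\{\chi'(S)P(\Gamma)\}\prec\e^2$. Carrying the method one order further and using $\E\chi'''(\zeta_0)=0$ gives $\E_i\chi(S)=\E\chi(\zeta_0)+\Op(\e^4)$.

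For the next two terms we replace $(H,S)$ by $(\tilde H,\tilde S)$. This moves it by $\Op(\e)$ and makes $S$, $N$ and $\cN$ independent. Lemma~\ref{l3} and $\E\chi'(\zeta_0)=0$ give $\E_i\{\chi'(S)(\tilde V-V)\}\prec\e^{3/2}$. Since $\E\{\zeta_0\chi'(\zeta_0)\}=\E\chi''(\zeta_0)$ and $A(0)=0$,
\[
\tfrac12\E_i\{\chi''(S)V^2-S\chi'(S)V_2\}=-\E\chi''(\zeta_0)\,\E_i\cQ_0(A)+\Op(\e).
\]
As $\cQ_0$ is a quadratic form, Lemma~\ref{l4}(i) gives $\E_i\cQ_0(A)=\cQ_0(A^\circ)+\Op(\e)$.

It remains to show that
\begin{equation}\label{cov}
\E_i\{\chi'(S)V^\bullet\}=\e\kappa\,\E\chi''(\zeta_0)+\Op(\e^2).
\end{equation}
Write $\chi'(S)V^\bullet=\int A^\bullet(h)\Xi_h(S,N)\,dh$ with $\Xi_h(S,N)=\chi'(S)\phi_N(h-N)$. The range $|h|>L^2$ is negligible. Let $\bar g$ be $(K,I-bK)$ centered under $G_i$. Let $\bar g_j^\pm$ and $\bar K_j^\pm$ be the one-sided limits at $q_j(\eta_i)$ of $\bar g$ and of its first coordinate, with the sign that of $u$. Then
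\[
G_i|\vartheta_{j,u}|\prec\e^2,\qquad G_i(\vartheta_{j,u}\bar g)=\e^2f_ju\,\bar g_j^\pm+\Op(\e^3).
\]
For each summand of \eqref{fresh}, expand $\Xi_h$ to first order in the contribution $\e^2\bar g$ of that observation. The term of order zero has mean zero, and summing over the observations gives
\[
\E_i[\{W_j(u)-\E_iW_j(u)\}\Xi_h]=\e f_ju\,(\bar g_j^\pm)^\top\E_i\nabla\Xi_h+\Op(\e^2).
\]
Now replace $(S,N)$ by a normal vector in $\E_i\nabla\Xi_h$. The derivative in $N$ has mean zero, since $\chi'$ is odd. The derivative in $S$ has mean $\E\chi''(\zeta_0)$ times the density of $\zeta_1+\zeta_2$ at $h$. Under that density $u=\ell_j^\top h$ is $N(0,2\tau_j^2)$, so $u\bar K_j^\pm$ has mean $J_j\E|u|/2=J_j\tau_j/\sqrt\pi$. Multiplying by $f_jJ_j$ and summing over $j$ proves \eqref{cov}.
\end{proof}

The next lemma takes us from smooth functions to indicators. It allows a perturbation $R$ that is needed in Section~\ref{s4}. Fix a function $\Omega$ with $\Omega(-\infty)=0$ such that $\Omega'$ is an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

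\begin{lemma}\label{l6}
Let $1\le\Lambda\le1/\e$. Let $R$ be a quadratic form in $W=(W_j)$ that depends smoothly on $\Gamma$, with $|\partial_\Gamma^pR|\le C_pL\Lambda^p\sup|W|^2$ for all $p\ge0$, all bounded $W$ and $|\Gamma|\le2L$. Put $\tilde Z=\hat Z+\e^2R$ and $t_0=n^\delta\Lambda$, where $0<\delta<1/8$. Uniformly in $x$,
\[
\P_i(\tilde Z\le x)=\E_i\,\Omega(t_0(x-\tilde Z))+\Op(n^\delta\e^{5/2}).
\]
The same holds with strict inequality.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l6}]
Since $\tilde Z=S+\Op(\e)$, the Berry--Esseen theorem gives $\P_i(|\tilde Z-x|\le w)\prec w+\e$. Hence the expectation on the right has derivative $\prec n^\delta$ in $x$. By \eqref{esseen} with $T=n^{5/8}$, it suffices to show that $\E_ie^{\ii t\tilde Z}$ is negligible, uniformly for $t_0\le|t|\le n^{5/8}$. Let $c_0>0$ be a small constant.

\emph{Case (a), and case (b) with $|t|\le c_0\sqrt n$.} Given $\cN$, the variable $\tilde Z-S$ is a smooth function of $\Gamma$. Let $\Xi(\Gamma)$ be $e^{\ii t(\tilde Z-S)}$ times a smooth cutoff that equals one for $|\Gamma|\le L$ and zero for $|\Gamma|\ge2L$. By Lemma~\ref{l3}, its derivatives of order $p$ are $\prec(\Lambda+|t|\e)^p$. By Fourier inversion, $\Xi$ is therefore, up to a negligible error, a combination of the functions $e^{\ii y^\top\Gamma}$ with polynomially bounded total weight and
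\[
|y|\le n^{\delta/2}(\Lambda+|t|\e)=o(\min\{|t|,\sqrt n\}).
\]
For such $y$, each far observation contributes to $\E_i\{e^{\ii(tS+y^\top\Gamma)}\mid\cN\}$ a factor of modulus at most $\exp(-c\min\{t^2/n,1\})$. For $|t|\le c_0\sqrt n$ this follows from Taylor's formula, since $tK+y^\top\mathbf g$ is $O(|t|)$ and has variance at least $t^2/2$. For larger $|t|$ it follows from Lemma~\ref{l1}(iv). The product of these factors is negligible.

\emph{Case (b) with $|t|>c_0\sqrt n$.} Here $S$ may be a lattice variable, and we use observations near a breakpoint instead. Since $K$ is a nonconstant step function, some $J_j$ is bounded away from zero. So is $\tau_j$, by (A3). Condition on the cell to which each observation belongs. This fixes $\Gamma$ and $N_j=\ell_j^\top N$. Let $\Delta=N_j+[1,2]$ if $N_j\ge0$, and $\Delta=N_j-[1,2]$ otherwise. The interval $q_j(\eta_i)+\e^2\Delta$ lies in one cell and w.o.p.\ contains more than $m=\lceil L^2\rceil$ observations. Condition further on which observations lie in it, and on the values of all observations except the first $m$ of those. The rescaled positions $u_1,\dots,u_m\in\Delta$ of these free observations are independent. By Lemma~\ref{l1}(i), their common law is within $\Op(\e)$ of the uniform law in Kolmogorov distance.

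Let $\bar A$ and $\bar\mu$ correspond to putting all free observations at one endpoint of $\Delta$. Then
\[
\tilde V-\int\bar A\,d\bar\mu=\int(A-\bar A)\,d\mu_0+\int(A-\bar A)\,d(\mu-\mu_0)+\int\bar A\,d(\mu-\bar\mu).
\]
Up to jitter, $A-\bar A$ is a step function of $\ell_j^\top h$ with at most $m+1$ steps, of size $\Op(\e)$. By \eqref{degree} and the slab bound in Lemma~\ref{l3}, the second term on the right is $\prec\e^2$. The function $\e W_j$ changes by $\Op(\e^2)$ both in supremum and in variation. The proof of Lemma~\ref{l3} thus gives $|\mu-\bar\mu|(\cH)\prec\e^2$, so the third term is also $\prec\e^2$. Finally, $V_2$ and $R$ change by $\Op(\e)$. Evaluating the first term, we obtain
\[
t\tilde Z=\text{const}+t\e^2J_j\sum_{l\le m}\Phi\Big(\frac{u_l-N_j}{\tau_j}\Big)+\rho,\qquad\rho\prec|t|\e^3\le\e^{1/2},
\]
uniformly in $u_1,\dots,u_m$.

We have $c\le|t\e^2J_j|\le Cn^{1/8}$. If $u_l$ were uniform, $\Phi((u_l-N_j)/\tau_j)$ would have a bounded density. Replacing the uniform law by the true one changes the characteristic function by $\Op(n^{1/8}\e)$. Hence $\exp\{\ii t\e^2J_j\Phi((u_l-N_j)/\tau_j)\}$ has conditional mean of modulus at most $1-c$.

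Apart from the factor $\phi_N(h+\e B-N)$ in $\mu$, the variable $\tilde Z$ is a polynomial in $W_j$ and $W_j'$, which are additive in the free observations. Expand that factor in the change of $\e B$, and then $e^{\ii\rho}$ in $\rho$, to a high fixed order. For any $p$, this writes $e^{\ii\rho}$, up to $O(n^{-p})$, as a sum of polynomially many, polynomially bounded terms, each of which depends on at most $C_p$ of the $u_l$. Integrating out the other $u_l$ multiplies each term by a factor of modulus at most $(1-c)^{m-C_p}$, which is negligible.
\end{proof}

\begin{theorem}\label{t2}
For $i=0,1$ and any $c_1>0$, uniformly in $0\le c\le c_1$,
\[
\P_i(|Z_i|\le c)=2\Phi(c)-1+2c\phi(c)\,\kappa_i\,n^{-1/2}+\Op(n^{-5/8}).
\]
The same expansion holds for $\hat Z$. In particular, \eqref{main1} holds for every $\delta>0$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t2}]
Apply Lemma~\ref{l6} with $R=0$ and $\Lambda=1$. Up to $\Op(n^\delta\e^{5/2})$, we get $\P_i(|\hat Z|\le c)=\E_i\chi(\hat Z)$ with $\chi(y)=\int_{-c}^ct_0\Omega'(t_0(x-y))\,dx$. This function is even and $\|\chi\|=O(n^{6\delta})$. Up to negligible terms, $\E\chi(\zeta_0)=2\Phi(c)-1$ and $\E\chi''(\zeta_0)=-2c\phi(c)$. Since $\delta$ is arbitrary, Lemma~\ref{l5} gives the expansion for $\hat Z$. The expansion is Lipschitz in $c$, so it transfers to $Z_i$ by \eqref{zhat}.
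\end{proof}

\section{Coverage of the double bootstrap interval}\label{s4}

By Theorem~\ref{t2}, the double bootstrap corrects the nominal level as though the constant in \eqref{main1} were $\kappa_1$. We now show that the error $\kappa_1-\kappa$ has no effect at order $n^{-1/2}$. In this section $A,H,S,N,\cQ$ and $\hat Z$ refer to level 0.

By Lemma~\ref{l1}(i), $|\cQ_x(A)-\cQ_{x'}(A)|\prec|x-x'|^{1/2}+\e$ uniformly. Let $\bar\cQ_x$ be the convolution of $x\mapsto\cQ_x(A)$ with a fixed smooth, compactly supported density rescaled to radius $\e$. Then $\bar\cQ_x-\cQ_x(A)\prec\e^{1/2}$, and $R=S\bar\cQ_H$ satisfies the hypothesis of Lemma~\ref{l6} with $\Lambda=1/\e$.

\begin{lemma}\label{l7}
We have $\kappa_1=\kappa+\bar\cQ_H+\Op(\e^{1/2})$. Uniformly for bounded $x$,
\[
\P(\hat Z+\e^2R\le x)=\P(\hat Z\le x)+\Op(\e^{5/2}),
\]
and the same holds with strict inequalities.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l7}]
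Let $\hat H=\sqrt n(\hat\nu-\nu_0)$. The function $K$ has no jump at breakpoints that depend on $t$. So by the definition of $W_j$, the function $A^\circ$ of level 1 equals $A(\hat H+h)-A(\hat H)+\Op(\e^2)$ for $|h|\le L^2$. The covariances of $N$ at the two levels differ by $\Op(\e^2)$, and $\hat H-H\prec\e$. The first assertion follows from Lemma~\ref{l1}(i).

Put $t_0=n^\delta/\e$ and $\Omega_0(y)=t_0\Omega'(t_0y)$. The function $\Omega_0$ and its derivative are negligible outside $[-\e,\e]$, and are bounded by $Ct_0$ and $Ct_0^2$. Also, $S$ falls in a given interval of length $\Op(\e)$ with probability $\prec\e$. Consequently, in
\[
\Theta=\E\{R\,\Omega_0(x-S+\e\tilde V)\},
\]
a change of $\Op(\e^2)$ in the argument of $\Omega_0$, or of $\Op(\e)$ in $R$, costs $\Op(n^{2\delta}\e)$. Applying Lemma~\ref{l6} with $\Lambda=1/\e$ to both probabilities, and then the mean value theorem, we find
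\[
\P(\hat Z+\e^2R\le x)-\P(\hat Z\le x)=-\e^2\Theta+\Op(n^{2\delta}\e^{5/2}).
\]
For the same reason, Lemma~\ref{l4}(ii) allows us to replace $(H,S)$ in $\Theta$ by $(\tilde H,\tilde S)+e_n$. Given $\cN$, dropping $e_n$ multiplies the normal density by $1+\Op(\e)$ on the ball of radius $L$, and the complement of the ball is negligible. We may therefore take $S=\zeta_0$ and $N=\zeta_1$, independent of $A$. The variable $\tilde V$ depends only on $N$ and $\cN$, and $\int\Omega_0=1$, $\int|\Omega_0|=O(1)$. Integrating over $S$ first gives
\[
\Theta=x\phi(x)\,\E\cQ_{\zeta_1+bx}(A)+\Op(n^{2\delta}\e^{1/2}).
\]
The expectation is $\prec\e$, by Lemma~\ref{l4}(i) and $\E A\prec\e$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t3}
Assume (A1)--(A3) and let $0<\alpha<1$.
\begin{itemize}
\item[(i)] For every $\delta>0$, $\P\{\theta\in\cI(\hat c)\}=1-\alpha+O(n^{-5/8+\delta})$.
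\item[(ii)] Let $A_\infty(h)=\sum_jJ_j\sqrt{f_j}\,\mathbb B_j(\ell_j^\top h)$, where the $\mathbb B_j$ are independent two-sided standard Brownian motions. Then
\[
\frac{\sqrt n\,[\P^*\{T_n\in\cI^*(z)\}-(1-\alpha)]}{2z\phi(z)}\ \overset d\longrightarrow\ \kappa+\cQ_0(A_\infty),
\]
and the left side is asymptotically independent of $\sqrt n(T_n-\theta)$. The limit has mean $\kappa$, and it has positive variance if $\kappa>0$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t3}]
(i) Theorem~\ref{t2} at level 1 gives $\hat c=z(1-\e^2\kappa_1)+\Op(\e^{5/2})$. By \eqref{zhat} and the first part of Lemma~\ref{l7}, the event $\{|Z_0|\le\hat c\}$ lies, up to events of negligible probability, between the two events
\[
\big\{|\hat Z+\e^2R|\le z(1-\e^2\kappa)\pm n^\delta\e^{5/2}\big\}.
\]
By the second part of Lemma~\ref{l7}, deleting $\e^2R$ changes their probabilities by $\Op(\e^{5/2})$. By Theorem~\ref{t2} at level 0, both probabilities are then
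\[
2\Phi(z-\e^2\kappa z)-1+2z\phi(z)\kappa\e^2+O(n^\delta\e^{5/2})=1-\alpha+O(n^{-5/8+\delta}).
\]

(ii) By Theorem~\ref{t2} and Lemmas~\ref{l4} and~\ref{l7}, the left side is $\kappa+\cQ_{\tilde H}(A)+o_p(1)$, where $(\tilde H,\tilde S)$ is independent of $A$. By \eqref{fresh} and the Lindeberg central limit theorem, the finite-dimensional distributions of $A$ converge to those of $A_\infty$. The variance formula in the proof of Lemma~\ref{l4} lets us approximate $\cQ_x(A)$ in mean by Riemann sums. Hence $\cQ_x(A)$ converges in law to $\cQ_x(A_\infty)$ for each $x$. Since $A_\infty$ has stationary increments, this law does not depend on $x$. Together with Lemma~\ref{l1}(iii), this proves the convergence and the independence. The mean of $\cQ_0(A_\infty)$ is zero, as in Lemma~\ref{l4}(i).

If the variance were zero, the continuous quadratic form $\cQ_0$ would vanish on the support of $A_\infty$ in $L^2$ of the law of $\zeta_1+\zeta_2$. If $\kappa>0$, choose $j$ with $J_j\tau_j\ne0$. The support contains the functions $\sin(y\,\ell_j^\top h)$, on which $\cQ_0$ tends to $1/4$ as $y\to\infty$. So the variance is positive.
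\end{proof}

\section{An application to the MAD and the projection depth weighted mean}\label{s5}

\begin{corollary}\label{c1}
Suppose that $\xi>0$ and that $F$ has a positive Lipschitz density near $v$ and $v\pm\xi$. Then \eqref{main1} and \eqref{main2} hold for $T_n=\hat\xi$, with $\kappa>0$. If $F$ is symmetric, then
\[
\kappa=\frac{4f(v+\xi)}{\sqrt\pi\,f(v)},
\]
which is about $1.80$ for the normal law.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{c1}]
Take $\nu=(v,\xi)$ and $\lambda=(0,1)$. The vectors $\ell_j$ are $(1,0)$ and $(1,\pm1)$, so case (b) applies. Every $\tau_j$ is positive and some $J_j$ is nonzero. If $F$ is symmetric, then $K(x)=\operatorname{sign}(|x-v|-\xi)$. This function has jumps of modulus $2$ at $v\pm\xi$ and is uncorrelated with the influence function of the median, so $\tau_j=1/\{2f(v)\}$.
\end{proof}

For \eqref{pwm}, let $w$ be nondecreasing and piecewise $C^4$ on $[0,1]$, continuous at $0$, $1/2$ and $1$, with $w(0)=0<w(1)$. Indicator weights, which give the projection depth trimmed means, are allowed. Let $\theta$ be the population version of \eqref{pwm}.

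\begin{corollary}\label{c2}
Suppose that $F$ has a positive, locally Lipschitz density on $\mathbb R$. Then \eqref{main1} and \eqref{main2} hold for the estimator \eqref{pwm}. Suppose in addition that $F$ is symmetric and $\E|X|^3<\infty$, and let $\cI_t$ be the $t$ interval of nominal level $1-\alpha$. Then $\kappa>0$ and
\[
\P\{\theta\in\cI(z)\}-\P(\theta\in\cI_t)=2z\phi(z)\,\kappa\,n^{-1/2}+o(n^{-1/2}).
\]
The lengths of $\cI(z)$ and $\cI(\hat c)$, divided by that of $\cI_t$, tend in probability to $\sigma/\sqrt{\operatorname{var}X}$. This ratio exceeds one when $F$ is normal.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{c2}]
Take $\psi(x;t,v,\xi)=(x-t)\varpi(x-v)$ with $\varpi(u)=w(\xi/(\xi+|u|))$. The breakpoints are $v$, $v\pm\xi$ and the points at which $\varpi(x-v)$ passes from one smooth piece to the next. Since $w(y)/y$ is $C^3$ near zero, $\psi$ is admissible, and (A2) holds. The difference between the values of $\psi$ at $v+u$ and $v-u$ is $2u\varpi(u)$. So $\psi$ is not constant near $v$, and case (a) applies.

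If $F$ is symmetric, then $\theta=v=\E X$ and
\[
\sigma K(x)=\frac{(x-v)\varpi(x-v)+\lambda_v\operatorname{sign}(x-v)/\{2f(v)\}}{\E\varpi(X-v)},\qquad
\lambda_v=-\int uf(v+u)\,d\varpi(u)>0 .
\]
Thus $K$ jumps at $v$, and $\kappa>0$. Hall (1987) proved that, for a nonsingular law with finite third moment, the distribution function of the $t$ statistic is $\Phi(x)+n^{-1/2}\gamma_3(2x^2+1)\phi(x)/6+o(n^{-1/2})$ uniformly in $x$, where $\gamma_3$ is the skewness. Hence $\P(\theta\in\cI_t)=1-\alpha+o(n^{-1/2})$, and the comparison follows from \eqref{main1}.

By Lemma~\ref{l1}(iii) at level 1 and the central limit theorem, both bootstrap intervals have length $2z\sigma n^{-1/2}\{1+o_p(1)\}$. For normal $F$, integration by parts gives $\E\{\sigma K(X)(X-v)\}=\operatorname{var}X$. Since $K$ is bounded, the Cauchy--Schwarz inequality is strict, and $\sigma^2>\operatorname{var}X$.
\end{proof}

Corollary~\ref{c2} settles the large-sample form of the comparison that motivated Liu, Liu and Hu (2018). For every symmetric law covered by the corollary, the percentile interval eventually has higher coverage than the $t$ interval. If $\sigma^2<\operatorname{var}X$, it is also shorter with probability tending to one. At the normal law it is asymptotically longer.

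\section{Concluding remarks}\label{s6}

For a broad class of statistics built on quantiles and the MAD, the two-sided percentile interval is conservative to order $n^{-1/2}$, and the unsmoothed double bootstrap removes the excess. The second fact rests on the identity in Lemma~\ref{l4}(i): the roughness of the empirical distribution distorts the bootstrap estimate of coverage, but by an amount with mean zero.

The proofs use even test functions, so they concern two-sided intervals calibrated by a single constant. They say nothing about one-sided limits. We have worked with exact bootstrap distributions and with single order statistics. For even $n$ this covers the low and high versions of the median and MAD, but not the averages of the two middle values. The exponent $5/8$ is not claimed to be sharp. Projection depth estimators in dimension greater than one involve infinitely many quantiles and are outside the present class.

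\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Beran, R. (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.
\item Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for $U$-statistics of degree two. \emph{Ann. Statist.} 14, 1463--1484.
\item Efron, B. and Tibshirani, R. (1998). The problem of regions. \emph{Ann. Statist.} 26, 1687--1718.
\item Falk, M. and Kaufmann, E. (1991). Coverage probabilities of bootstrap-confidence intervals for quantiles. \emph{Ann. Statist.} 19, 485--495.
\item Goldman, M. and Kaplan, D. M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. \emph{J. Econometrics} 196, 331--346.
\item Goldman, M. and Kaplan, D. M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using $L$-statistics. \emph{Econom. J.} 21, 136--169.
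\item Hall, P. (1986). On the bootstrap and confidence intervals. \emph{Ann. Statist.} 14, 1431--1452.
\item Hall, P. (1987). Edgeworth expansion for Student's $t$ statistic under minimal moment conditions. \emph{Ann. Probab.} 15, 920--931.
\item Hall, P. (1992). \emph{The Bootstrap and Edgeworth Expansion}. Springer, New York.
\item Hall, P. and Martin, M. A. (1989). A note on the accuracy of bootstrap percentile method confidence intervals for a quantile. \emph{Statist. Probab. Lett.} 8, 197--200.
\item Ho, Y. H. S. and Lee, S. M. S. (2005). Iterated smoothed bootstrap confidence intervals for population quantiles. \emph{Ann. Statist.} 33, 437--462.
\item Horowitz, J. L. (1998). Bootstrap methods for median regression models. \emph{Econometrica} 66, 1327--1351.
\item Liu, Q., Liu, X. and Hu, Z. (2018). Bahadur representations for the bootstrap median absolute deviation and the application to projection depth weighted mean. arXiv:1802.10302.
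\item Loh, W.-Y. (1987). Calibrating confidence coefficients. \emph{J. Amer. Statist. Assoc.} 82, 155--162.
\item Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes. \emph{Ann. Statist.} 40, 1714--1736.
\item Shimodaira, H. (2008). Testing regions with nonsmooth boundaries via multiscale bootstrap. \emph{J. Statist. Plann. Inference} 138, 1227--1241.
\item Singh, K. (1981). On the asymptotic accuracy of Efron's bootstrap. \emph{Ann. Statist.} 9, 1187--1195.
\item Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.
\item Zuo, Y. (2009). Data depth trimming counterpart of the classical $t$ (or $T^2$) procedure. \emph{J. Probab. Stat.} 2009, Article 373572.
\item Zuo, Y. (2010). Is the $t$ confidence interval $\bar X\pm t_\alpha(n-1)s/\sqrt n$ optimal? \emph{Amer. Statist.} 64, 170--173.
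\item Zuo, Y., Cui, H. and He, X. (2004). On the Stahel--Donoho estimator and depth-weighted means of multivariate data. \emph{Ann. Statist.} 32, 167--188.
\end{list}

\end{document}
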